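\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dh}[1]{D_{\mathrm{H},#1}}
\newcommand{\Dp}[1]{D_{\mathrm{P},#1}}
\newcommand{\Dm}{D_{\mathrm{M}}}

\title{\Large\textbf{A short proof of the generalized quantum\\ asymptotic equipartition property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized quantum asymptotic equipartition property (AEP) of Fang, Fawzi and Fawzi concerns two sequences of convex, compact, permutation-invariant sets which, like their positive polars, are closed under tensor products. If the max-relative entropy between the sets grows at most linearly, then the hypothesis testing and smoothed max-relative entropies have the regularized relative entropy as their common rate. We give a short proof of this theorem. It includes the finite-block estimates of the limit and, under the original boundedness hypothesis, the $O(n^{2/3}\log n)$ error term. The proof rests on one explicit operator: the universal symmetric state divided by a dominating element of the second set. It needs no measured, sandwiched or regularized R\'enyi divergences, no pinching and no representation theory. If every one-copy state of the first set lies in the support of an element of the second, the same operator gives an error term $O(\sqrt n\log^{3/2}n)$, with a constant depending on the sets and the smoothing parameter.
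\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

For many independent samples, the log-likelihood ratio per sample concentrates at the relative entropy. The quantum form of this fact says that the hypothesis testing relative entropy~\cite{HP,ON} and the smoothed max-relative entropy~\cite{TCR,Tom} between $\rho^{\ox n}$ and $\sigma^{\ox n}$ both equal $nD(\rho\|\sigma)+o(n)$.

Fang, Fawzi and Fawzi~\cite{FFF} extended this to two sets $\sA_n$ and $\sB_n$ whose members may be correlated across the $n$ systems. Their proof derives variational formulas for measured R\'enyi divergences between sets and deduces that these are superadditive. It compares them with sandwiched divergences, using pinching and an eigenvalue count from representation theory, and proves that both regularized families converge as the order tends to one. The error term requires a further comparison with the Petz divergences.

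Fang and Hayashi~\cite{FH} later recovered the resulting Stein's lemma within a study of error exponents. A neighbouring result is the generalized quantum Stein's lemma~\cite{BP,HY,Lami}, which has an i.i.d.\ null hypothesis and no assumption on polar sets. It now has several further proofs and extensions~\cite{MSR,SS,Gao,Max}, but we know of no derivation of the theorem of~\cite{FFF} from them.

\subsection{Main Results}

\subsubsection*{A short proof of the generalized AEP}

We reprove the following result. The full statement is Theorem~\ref{thm:aep}.

\begin{theorem}[Generalized AEP~\cite{FFF}, informal]\label{thm:informal}
Let $\sA_n$ be sets of states and $\sB_n$ sets of positive semidefinite operators. Suppose that they are convex, compact and permutation invariant, that both sequences and their positive polars are closed under tensor products, and that $D_{\max}(\sA_n\|\sB_n)\le cn$. Then, for fixed $\ve\in(0,1)$, both $\Dh{\ve}(\sA_n\|\sB_n)$ and $D_{\max,\ve}(\sA_n\|\sB_n)$ equal $nD^\infty(\sA\|\sB)+o(n)$. The sets $\sA_m,\sB_m$ determine the rate to within $O(\frac{\log m}{m})$. Under a further boundedness hypothesis, the error $o(n)$ is $O(n^{2/3}\log n)$.
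\end{theorem}

The idea is to write down a likelihood ratio for the two sets. Permutation-invariant operators on $m$ systems form a space of dimension at most $v=\mathrm{poly}(m)$. By Cramer's rule, $\sB_m$ therefore has an invariant element $\tau$ that dominates all its invariant elements up to the factor $v$. The set of all states has such an element $\omega$ too, and $\omega$ can be chosen to commute with every invariant operator. If $\tau$ is invertible, the operator
\[
W=v^{-1}\,\omega\,\tau^{-1}
\]
has mean at most one on all of $\sB_m$, and its negative moments on all of $\sA_m$ are bounded by a Petz divergence. We measure $W$ on each block, multiply the outcomes, and apply Markov's inequality twice.

\begin{itemize}
\item (\emph{Strength.}) We prove all parts of~\cite[Theorem 25]{FFF}, also under the weaker hypothesis given in its footnote. The finite-$n$ bounds printed there fail for $n=1$, and one of them fails as $\ve\to1$ at fixed $n$. Remark~\ref{rem:range} describes the correction.

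\item (\emph{Simplicity.}) The only R\'enyi divergence used is that of Petz, and it is never regularized. We cite standard facts about a single pair of operators, and Sion's minimax theorem. The latter is used once, for the inequality $\Dm(\sA_m\|\sB_m)\le mD^\infty(\sA\|\sB)$. The limit statement does not need it.

\item (\emph{Ideas retained.}) From~\cite{FFF} we keep the tensoring of elements of the polar set, the block length of order $n^{1/3}$, and the minimax step just mentioned. Measuring in blocks goes back to Hiai and Petz~\cite{HP}; see~\cite{BHLP} for composite hypotheses. The converse is the usual R\'enyi bound~\cite{ON}. Lemma~\ref{lem:order} uses the Nussbaum--Szko{\l}a distributions~\cite{NS} and is a variant of estimates in~\cite{TCR,FFF}.

\item (\emph{Origin of the operator.}) The state $\omega$, and the use of its commutation property to produce Petz quantities, are due to Hayashi~\cite{Hay}; see also~\cite{HT}. The determinant argument for $\tau$ is that of Auerbach's lemma, also known through barycentric spanners~\cite{AK}. Universal tests and protocols are studied in the recent preprints~\cite{FVK,Max}, and~\cite{Max} obtains the generalized Stein's lemma for alternatives closed under the permutation twirl. We claim no priority for $W$ itself. Our contribution is its use in proving the results stated here.
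\end{itemize}

\subsubsection*{A smaller second-order term}

It is asked in~\cite[Section 7]{FFF} whether the error term can be reduced to $O(\sqrt n)$. In the setting of Theorem~\ref{thm:informal}, suppose that each state of $\sA_1$ lies in the support of some element of $\sB_1$. Theorem~\ref{thm:sqrt} then gives the error term $O(\sqrt n\log^{3/2}n)$, with a constant depending on $\ve$ and the sets. This is an additional use of $W$ and plays no part in the proof of Theorem~\ref{thm:informal}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the facts we cite. Section~\ref{sec:W} constructs $W$. Section~\ref{sec:aep} proves the generalized AEP, with the values of $\ve$ that are extreme relative to $n$ left to Appendix~\ref{app}. Section~\ref{sec:sqrt} treats the second-order term, and Section~\ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

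\subsection{Notation}

The space $\cH$ has finite dimension $d$, and all sets are nonempty. Logarithms are natural; passing to base two affects only the constants $c,C,C'$ below. A test is an operator $T$ with $0\le T\le I$.

An operator on $\cH^{\ox m}$ is \emph{symmetric} if it commutes with all permutations of the factors. A set is \emph{permutation invariant} if conjugation by these permutations maps it to itself. We write $\overline X$ for the average of the conjugates of $X$. Thus $\tr[XY]=\tr[\overline XY]$ for symmetric $Y$, and a convex permutation-invariant set contains $\overline X$ whenever it contains $X$. We put
\[
v_m:=(m+1)^{d^2-1},\qquad \ell_m:=2d^2\log(m+1)>2\log v_m .
\]

\subsection{Polar set and support function}

A compact set $\sC$ of positive semidefinite operators has support function $h_\sC(X):=\max_{Y\in\sC}\tr[XY]$ and positive polar $\sC^\circ_+:=\{X\ge0:h_\sC(X)\le1\}$. If $(\sC_m)^\circ_+\ox(\sC_k)^\circ_+\subseteq(\sC_{m+k})^\circ_+$, then
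\begin{equation}\label{eq:submult}
h_{\sC_{m+k}}(X\ox Y)\le h_{\sC_m}(X)\,h_{\sC_k}(Y)\qquad\text{for all }X,Y\ge0 .
\end{equation}
To see this, apply the inclusion to $X/(h_{\sC_m}(X)+\eta)$ and $Y/(h_{\sC_k}(Y)+\eta)$, and let $\eta\downarrow0$.

\subsection{Quantum divergences}

For a state $\rho$ and $\sigma\ge0$, with the usual conventions on supports, set
\begin{align*}
\Dp{\alpha}(\rho\|\sigma)&:=\tfrac1{\alpha-1}\log\tr[\rho^\alpha\sigma^{1-\alpha}],\\
\Dp{1}(\rho\|\sigma)=D(\rho\|\sigma)&:=\tr[\rho(\log\rho-\log\sigma)],\\
\Dh{\ve}(\rho\|\sigma)&:=-\log\min\{\tr[\sigma T]:0\le T\le I,\ \tr[\rho T]\ge1-\ve\},\\
D_{\max}(\rho\|\sigma)&:=\log\inf\{\gamma:\rho\le\gamma\sigma\}.
\end{align*}
The smoothed quantity $D_{\max,\ve}(\rho\|\sigma)$ is the infimum of $D_{\max}(\rho'\|\sigma)$ over subnormalized $\rho'$ within purified distance $\ve$ of $\rho$. The measured relative entropy $\Dm$ is the supremum, over measurements, of the relative entropy of the outcomes. A divergence between two sets is its infimum over pairs, and $D^\infty(\sA\|\sB):=\lim_n\frac1nD(\sA_n\|\sB_n)$.

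We use the following facts about a single pair $(\rho,\sigma)$.
\begin{itemize}
\item[(F1)] For $\alpha\in(0,2]$, $\Dp{\alpha}$ is additive, lower semicontinuous and obeys data processing. It is nondecreasing in $\alpha$, tends to $D$ as $\alpha\to1$, and lies between $-\log\tr\sigma$ and $D_{\max}$. See~\cite[Chapter 4]{Tom}.
\item[(F2)] $\Dm(\rho\|\sigma)=\sup_{X>0}\{\tr[\rho\log X]+1-\tr[\sigma X]\}\le D(\rho\|\sigma)$. See~\cite{BFT}.
\item[(F3)] $\Dh{\ve'}+\log(1-\ve-\ve')\le D_{\max,\ve}\le\Dh{1-\ve^2}$ for $\ve,\ve'>0$ with $\ve+\ve'<1$. See~\cite[Theorem 11]{DMHB} and~\cite[Theorem 12]{RLD}, respectively.
\item[(F4)] $\Dh{\ve}\ge\Dp{1-s}-\frac1s\log\frac1\ve$ for $s,\ve\in(0,1)$. See~\cite[Proposition 3]{QWW}. This is needed only in Appendix~\ref{app}.
\end{itemize}
Versions stated for normalized $\sigma$ extend to all $\sigma$ by scaling.

\section{Dominating elements and a likelihood ratio}\label{sec:W}

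In this section $m$ is fixed and $v=v_m$.

\begin{lemma}[Dominating element]\label{lem:dom}
Every convex, compact, permutation-invariant set $\sC$ of positive semidefinite operators on $\cH^{\ox m}$ contains a symmetric $\tau$ such that $X\le v\tau$ for all symmetric $X\in\sC$. For the set of all states, there is such an element $\omega$ that is positive definite and commutes with every symmetric operator.
\end{lemma}

\begin{proof}
An entry $\langle x|X|y\rangle$ of a symmetric operator depends only on how often each of the $d^2$ possible pairs $(x_i,y_i)$ occurs, and these counts sum to $m$. So the symmetric elements of $\sC$ span a real space of dimension $N\le v$. We may assume $N\ge1$. By compactness, choose symmetric $X_1,\dots,X_N\in\sC$ maximizing $|\det(X_1,\dots,X_N)|$, computed in a fixed basis of this space. By Cramer's rule, each symmetric $X\in\sC$ equals $\sum_ic_iX_i$ with $|c_i|\le1$. Hence $X\le\sum_iX_i\le v\tau$, where $\tau:=\frac1N\sum_iX_i\in\sC$.

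For the set of all states, let $\omega$ be the Haar average of $U\tau U^\dagger$ over the group of symmetric unitaries. A symmetric state $\rho$ satisfies $U^\dagger\rho U\le v\tau$ for each such $U$, so $\rho\le v\omega$. Taking $\rho=I/d^m$ shows that $\omega>0$. Finally, $\omega$ commutes with the symmetric unitaries, and these span the $*$-algebra of symmetric operators.
\end{proof}

\begin{lemma}[Likelihood ratio]\label{lem:W}
Let $\sA$ be a set of states and $\sB$ a set of positive semidefinite operators on $\cH^{\ox m}$, both convex, compact and permutation invariant. Let $s\in(0,1)$ and suppose that $a:=\Dp{1-s}(\sA\|\sB)$ is finite. Then there is $W>0$ with
\[
h_\sB(W)\le1\qquad\text{and}\qquad h_\sA(W^{-s})\le e^{-s(a-\ell_m)} .
\]
\end{lemma}

\begin{proof}
Take $\tau\in\sB$ and $\omega$ from Lemma~\ref{lem:dom}. For $\delta>0$, the operator
\[
W:=v^{-1}\,\omega\,(\tau+\delta I)^{-1}
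\]
is symmetric and positive definite, because $\omega$ commutes with $\tau$. For $\sigma\in\sB$,
\[
\tr[\sigma W]=\tr[\overline\sigma W]\le v\tr[\tau W]\le\tr\omega=1 .
\]
For $\rho\in\sA$, the state $\overline\rho\in\sA$ commutes with $\omega$ and is at most $v\omega$. Hence $\overline\rho\,\omega^{-s}\le v^s\,\overline\rho^{\,1-s}$, and
\[
\tr[\rho W^{-s}]=v^s\tr[\overline\rho\,\omega^{-s}(\tau+\delta I)^s]
\le v^{2s}\tr[\overline\rho^{\,1-s}(\tau^s+\delta^sI)]
\le v^{2s}\big(e^{-sa}+\delta^sd^m\big).
\]
Since $v^2<e^{\ell_m}$, any sufficiently small $\delta$ works.
\end{proof}

\section{Generalized quantum AEP}\label{sec:aep}

The hypotheses on the sets are those of~\cite{FFF}.

\begin{assumption}\label{ass}
The sets $\sC_n$ of positive semidefinite operators on $\cH^{\ox n}$ satisfy, for all $m,k\ge1$:
\begin{itemize}
\item (A.1) $\sC_m$ is convex and compact;
\item (A.2) $\sC_m$ is permutation invariant;
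\item (A.3) $\sC_m\ox\sC_k\subseteq\sC_{m+k}$;
\item (A.4) $(\sC_m)^\circ_+\ox(\sC_k)^\circ_+\subseteq(\sC_{m+k})^\circ_+$.
\end{itemize}
\end{assumption}

The explicit error term also needs a constant $C$ with the following property.
\begin{itemize}
\item[$(*)$] For every $m\ge1$, all $\sigma\in\sB_m$ have $\log\tr\sigma\le Cm/4$. For every $m\ge1$ and $\alpha\in[\frac12,1]$, some pair $(\rho,\sigma)$ attaining $\Dp{\alpha}(\sA_m\|\sB_m)$ has $\Dp{3/2}(\rho\|\sigma)\le Cm/4$.
\end{itemize}
This is the weaker of the two hypotheses offered in~\cite{FFF}. The stronger one has the same trace bound and asks that $D_{\max}(\rho\|\sigma)\le Cm/4$ for all pairs. It implies $(*)$ by (F1).

\begin{theorem}[Generalized AEP]\label{thm:aep}
Let $\{\sA_n\}$ and $\{\sB_n\}$ satisfy Assumption~\ref{ass}, where $\sA_n$ consists of states. Suppose that $D_{\max}(\sA_n\|\sB_n)\le cn$ for a constant $c$ and all $n$. Then, for every $\ve\in(0,1)$,
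\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\tfrac1n\Dh{\ve}(\sA_n\|\sB_n)=\lim_{n\to\infty}\tfrac1nD_{\max,\ve}(\sA_n\|\sB_n)=D^\infty(\sA\|\sB).
\end{equation}
For every $m\ge1$,
\begin{equation}\label{eq:finite}
\Dm(\sA_m\|\sB_m)\le mD^\infty(\sA\|\sB)\le D(\sA_m\|\sB_m)\le\Dm(\sA_m\|\sB_m)+2d^2\log(m+1).
\end{equation}
If $(*)$ holds, there is $C'$ depending only on $C$ and $d$ such that, for all $n\ge2$ and $\ve\in(0,1)$,
\begin{align}
-C'f(n,\ve)&\le\Dh{\ve}(\sA_n\|\sB_n)-nD^\infty(\sA\|\sB)\le C'\hat f(n,1-\ve),\label{eq:H}\\
-C'f(n,1-2\ve)-\log\tfrac1\ve&\le D_{\max,\ve}(\sA_n\|\sB_n)-nD^\infty(\sA\|\sB)\le C'\hat f(n,\ve).\label{eq:max}
\end{align}
Here $f(n,\ve):=n^{2/3}\log n\,\log^{1/3}\frac1\ve$ and $\hat f(n,\ve):=\max\{f(n,\ve),\log\frac1\ve\}$. The lower bound in~\eqref{eq:max} is for $\ve<\frac12$, where it is defined.
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:range}
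The gap in~\eqref{eq:finite} is smaller than the original $2(d^2+d)\log(m+d)$. The explicit bounds in~\cite{FFF} are printed with $f$ in place of $\hat f$, and $\hat f(n,\ve)=f(n,\ve)$ once $n\ge\max\{3,\log\frac1\ve\}$. Some adjustment for smaller $n$ is necessary. For $\sA_n=\sB_n=\{\rho^{\ox n}\}$ the middle term of~\eqref{eq:H} is $\log\frac1{1-\ve}$, which exceeds $C'f(n,1-\ve)$ if $n=1$, or if $n$ is fixed and $\ve\to1$.

Under the stronger hypothesis, $\hat f$ may be replaced by $f$ in~\eqref{eq:max} for all $n\ge2$. Indeed, $\hat f(n,\ve)\le f(n,\ve)/\log2$ if $\log\frac1\ve\le n$, and otherwise the trivial upper bound $Cn/2$ suffices.
\end{remark}

\subsection{Lemmas for the generalized AEP}

We work under the hypotheses of Theorem~\ref{thm:aep}, using $(*)$ only where stated. Abbreviate
\[
a_m(\alpha):=\Dp{\alpha}(\sA_m\|\sB_m),\qquad a_m:=a_m(1),\qquad R:=D^\infty(\sA\|\sB).
\]
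By (F1) and~\eqref{eq:submult}, $-m\log h_{\sB_1}(I)\le a_m(\alpha)\le cm$ for $\alpha\in(0,2]$. By (A.3) the sequence $a_m$ is subadditive. Fekete's lemma shows that $R$ exists, is finite, and equals $\inf_ma_m/m$.

\begin{lemma}[Block inequality]\label{lem:block}
Let $n=n_1+\dots+n_k$ with all $n_i\ge1$, and let $s,\ve\in(0,1)$. Then
\[
\sum_i\big(a_{n_i}(1-s)-\ell_{n_i}\big)-\frac1s\log\frac1\ve
\ \le\ \Dh{\ve}(\sA_n\|\sB_n)\ \le\
\sum_ia_{n_i}(1+s)+\frac2s\log\frac1{1-\ve}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the sum on the left, and let $W$ be the tensor product of the operators that Lemma~\ref{lem:W} gives for the $k$ blocks. By~\eqref{eq:submult},
\begin{equation}\label{eq:moments}
h_{\sB_n}(W)\le1,\qquad h_{\sA_n}(W^{-s})\le e^{-s\Gamma}.
\end{equation}
Put $r:=\Gamma-\frac1s\log\frac1\ve$, and let $T$ be the spectral projection of $W$ for $[e^r,\infty)$. Then $T\le e^{-r}W$ and $I-T\le e^{sr}W^{-s}$. So $h_{\sB_n}(T)\le e^{-r}$ and $h_{\sA_n}(I-T)\le\ve$, which proves the lower bound.

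For the upper bound, take $\rho_i\in\sA_{n_i}$ and $\sigma_i\in\sB_{n_i}$. Their products $\rho$ and $\sigma$ lie in $\sA_n$ and $\sB_n$ by (A.3). If a test $T$ has $\tr[\rho T]\ge1-\ve$, additivity and data processing give
\[
\sum_i\Dp{1+s}(\rho_i\|\sigma_i)\ge\frac1s\log\big((1-\ve)^{1+s}\,\tr[\sigma T]^{-s}\big).
\]
Optimize over $T$, $\rho_i$ and $\sigma_i$.
\end{proof}

\begin{lemma}[Orders near one]\label{lem:order}
For each $m$, $a_m(\alpha)\to a_m$ as $\alpha\to1$. If $(*)$ holds and $b:=2+C/4$, then
\[
|a_m(1+s)-a_m|\le e\,|s|\,b^2m^2\qquad\text{whenever } |s|\le1/(bm).
\]
\end{lemma}

\begin{proof}
For $\alpha\downarrow1$, exchange the infima over $\alpha$ and over pairs. For $\alpha\uparrow1$, fix $r<a_m$. By (F1), the open sets $\{(\rho,\sigma):\Dp{\alpha}(\rho\|\sigma)>r\}$ with $\alpha<1$ increase with $\alpha$ and cover the compact set $\sA_m\times\sB_m$. One of them therefore covers it, and $r\le a_m(\alpha)\le a_m$ from then on.

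Now assume $(*)$, which forces $C\ge0$ by (F1). Let $(\rho,\sigma)$ be the pair it provides for $\alpha=\min\{1,1+s\}$, with spectral decompositions $\rho=\sum_ip_i|x_i\rangle\langle x_i|$ and $\sigma=\sum_jq_j|y_j\rangle\langle y_j|$. Let $Z$ take the value $\log(p_i/q_j)$ with probability $p_i|\langle x_i|y_j\rangle|^2$. Then
\[
\EE Z=D(\rho\|\sigma),\qquad\log\EE e^{uZ}=u\Dp{1+u}(\rho\|\sigma)\quad(|u|\le\tfrac12).
\]
Taking $u=\pm\frac12$ and using $(*)$ and (F1) gives $\EE e^{|Z|/2}\le2e^{Cm/8}\le e^{bm/2}$. So $\EE e^{|Z|/(bm)}\le e$ by Jensen's inequality. Comparing power series gives $e^{sZ}\le1+sZ+(sbm)^2e^{|Z|/(bm)}$. Taking expectations and using $\log x\le x-1$, we obtain
\[
s\big(\Dp{1+s}(\rho\|\sigma)-D(\rho\|\sigma)\big)\le e\,(sbm)^2 .
\]
The claim follows, because the pair is optimal at the smaller of the two orders and $a_m(\cdot)$ is nondecreasing.
\end{proof}

\subsection{Proof of the generalized AEP}

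\paragraph{The limit.}
Fix $m$ and $s$. Apply Lemma~\ref{lem:block} with $\lfloor n/m\rfloor$ blocks of size $m$ and fewer than $m$ blocks of size one. As $n\to\infty$, every limit point of $\frac1n\Dh{\ve}(\sA_n\|\sB_n)$ lies between $(a_m(1-s)-\ell_m)/m$ and $a_m(1+s)/m$. Let $s\to0$ using Lemma~\ref{lem:order}, and then $m\to\infty$. This proves~\eqref{eq:limit} for $\Dh{\ve}$, and (F3) gives it for $D_{\max,\ve}$.

\paragraph{The finite-block estimates.}
We already know that $mR\le a_m$. With $W$ from Lemma~\ref{lem:W}, (F2) and Jensen's inequality give, for all $\rho\in\sA_m$ and $\sigma\in\sB_m$,
\[
\Dm(\rho\|\sigma)\ge\tr[\rho\log W]\ge-\tfrac1s\log\tr[\rho W^{-s}]\ge a_m(1-s)-\ell_m .
\]
Letting $s\to0$ proves the last inequality in~\eqref{eq:finite}.

For the first inequality, let $r<\Dm(\sA_m\|\sB_m)$. The objective in (F2) is continuous, concave in $X$, and affine on the compact convex set $\sA_m\times\sB_m$. By Sion's theorem~\cite{Sion} the infimum and supremum can be exchanged. So there is $X>0$ with
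\[
\tr[\rho\log X]\ge r-1+h_{\sB_m}(X)\ge r+\log h_{\sB_m}(X)\qquad\text{for all }\rho\in\sA_m .
\]
Rescale $X$ so that $h_{\sB_m}(X)=1$. For large $\gamma$, the operator $\gamma I-\log X$ is positive and has $h_{\sA_m}(\gamma I-\log X)\le\gamma-r$. Tensor it with identities and apply~\eqref{eq:submult}, noting that $h_{\sA_m}(I)=1$. This shows that under any $\rho\in\sA_{km}$ the mean of $\log X$ on each block is at least $r$. Thus $\tr[\rho\log X^{\ox k}]\ge kr$, while $h_{\sB_{km}}(X^{\ox k})\le1$. By (F2), $a_{km}\ge kr$ for all $k$, so $mR\ge r$.

\paragraph{The explicit error term.}
We treat the two sides of~\eqref{eq:H} together. Let $(\Delta,\lambda)$ be either
\[
\Big(nR-\Dh{\ve}(\sA_n\|\sB_n),\ \log\tfrac1\ve\Big)\qquad\text{or}\qquad\Big(\Dh{\ve}(\sA_n\|\sB_n)-nR,\ \log\tfrac1{1-\ve}\Big).
\]
By~\eqref{eq:finite}, $mR\le a_m\le mR+\ell_m$. If $sbn_i\le1$ for all $i$, Lemmas~\ref{lem:block} and~\ref{lem:order} therefore give, in both cases,
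\begin{equation}\label{eq:master}
\Delta\le k\ell_n+e\,sb^2\sum_in_i^2+\frac{2\lambda}{s}.
\end{equation}
Put $t:=(n^2\lambda)^{1/3}$, so that the relevant value of $f$ is $t\log n$. If $t\le n$, take $k=\lceil t\rceil$ blocks of sizes as equal as possible, and $s=t^2/(2bn^2)$. Then $n_i\le2n/t$, so $sbn_i\le1$ and $\sum_in_i^2\le2n^2/t$. Now~\eqref{eq:master} gives
\begin{equation}\label{eq:balanced}
\Delta\le\lceil t\rceil\,\ell_n+7bt .
\end{equation}
For $1\le t\le n$ and $n\ge2$, this is at most $(8d^2+11b)\,t\log n$. For each fixed $\ve$, this proves~\eqref{eq:H} for all large $n$. The remaining cases $t>n$ and $t<1$ are checked in Appendix~\ref{app}.

Finally, \eqref{eq:max} follows from~\eqref{eq:H} and (F3). Use $\ve'=1-2\ve$ for the lower bound and $\hat f(n,\ve^2)\le2\hat f(n,\ve)$ for the upper bound. The constant $C'=16d^2+22b$ works throughout. \qed

\begin{remark}[Stein's lemma]
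The test in Lemma~\ref{lem:block} works against all of $\sA_n$ and $\sB_n$ at once. So the proof of~\eqref{eq:limit} also gives the composite Stein's lemma of~\cite{FFF}, with no minimax argument over tests.
\end{remark}

\section{A smaller second-order term}\label{sec:sqrt}

The operator $W$ dominates every symmetric element of the positive polar of $\sB_m$ up to a polynomial factor. This lets us compare different block lengths.

\begin{theorem}\label{thm:sqrt}
Let $\{\sA_n\}$ and $\{\sB_n\}$ satisfy Assumption~\ref{ass}, where $\sA_n$ consists of states. Suppose that the support of each state in $\sA_1$ lies in the support of some element of $\sB_1$. Then, for fixed $\ve\in(0,1)$, both $\Dh{\ve}(\sA_n\|\sB_n)$ and $D_{\max,\ve}(\sA_n\|\sB_n)$ equal
\[
nD^\infty(\sA\|\sB)+O\big(\sqrt n\,\log^{3/2}n\big),
\]
where the implied constant depends on $\ve$ and on the two sequences.
\end{theorem}

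\begin{proof}
By (F3) it suffices to treat $\Dh{\ve}$. Let $\sigma_1\in\sB_1$ have maximal rank, with support projection $P$. By convexity $h_{\sB_1}(I-P)=0$, and so $h_{\sA_1}(I-P)=0$. By~\eqref{eq:submult}, all elements of $\sA_n$ and $\sB_n$ are supported on $P^{\ox n}$. We may thus restrict $\cH$ and assume $\sigma_1>0$. In particular $D_{\max}(\sA_n\|\sB_n)\le cn$ for some $c$, and~\eqref{eq:finite} applies.

\smallskip\noindent\emph{1) Means.}
Let $W_m:=v_m^{-1}\omega_m\tau_m^{-1}$ be the operator of Lemma~\ref{lem:W} with $\delta=0$, and put $L_m:=\log W_m-mR\,I$. We have
\[
v_m^{-1}\sigma_1^{\ox m}\le\tau_m\le h_{\sB_1}(I)^mI,\qquad v_m^{-1}d^{-m}I\le\omega_m\le I .
\]
So $W_m$ is well defined, $h_{\sB_m}(W_m)\le1$, and $\|L_m\|\le Km$ for a constant $K\ge1$. For a symmetric state $\rho$,
\[
\tr[\rho L_m]=D(\rho\|\tau_m)-D(\rho\|\omega_m)-\log v_m-mR,\qquad0\le D(\rho\|\omega_m)\le\log v_m .
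\]
Hence $\tr[\rho L_m]=\tr[\overline\rho L_m]\ge-\ell_m$ for all $\rho\in\sA_m$. By (F1), $a_m$ is attained at a symmetric pair $(\rho_m^*,\sigma_m^*)$. Since $\sigma_m^*\le v_m\tau_m$ and the logarithm is operator monotone, $D(\rho^*_m\|\tau_m)\le a_m+\log v_m$. Therefore $\tr[\rho_m^*L_m]\le a_m-mR\le\ell_m$.

\smallskip\noindent\emph{2) Doubling the block.}
For $s\in(0,1)$ put $G_m(s):=\frac1s\log h_{\sA_m}(e^{-sL_m})$. Let $X:=\overline{W_m\ox W_m}$. The symmetric operator $\tau_{2m}^{1/2}X\tau_{2m}^{1/2}$ has trace at most one by~\eqref{eq:submult}, so it is at most $v_{2m}\omega_{2m}$. Thus $X\le v_{2m}^2W_{2m}$. The function $x^{-s}$ is operator decreasing and operator convex, so $W_{2m}^{-s}\le v_{2m}^{2s}\,\overline{W_m^{-s}\ox W_m^{-s}}$. With~\eqref{eq:submult}, this gives
\begin{equation}\label{eq:double}
G_{2m}(s)\le2G_m(s)+\ell_{2m}.
\end{equation}

\smallskip\noindent\emph{3) Halving the exponent.}
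For $\rho\in\sA_m$ let $\mu:=\tr[\rho L_m]$ and $\varphi(u):=\log\tr[\rho\,e^{uL_m}]-u\mu$. Then $G_m(s)=\max_\rho\{\varphi(-s)/s-\mu\}$. The derivatives $\varphi''$ and $\varphi'''$ are the second and third central moments of a distribution on $[-Km,Km]$. So $|\varphi'''|\le2Km\,\varphi''$, and hence $\varphi''(x)\le e^{2Km|x-y|}\varphi''(y)$. Since $\varphi(u)=u^2\int_0^1(1-x)\varphi''(xu)\,dx$, it follows that
\begin{equation}\label{eq:scale}
\varphi(\gamma u)\le\gamma^2e^{4Km|u|}\varphi(u)\qquad(|\gamma|\le1).
\end{equation}
Fix $n\ge5$, and put $s_m:=1/(4Km\log n)$, $g_m:=G_m(s_m)$ and $\kappa:=\frac12e^{1/\log n}\le1$. By~\eqref{eq:scale} with $\gamma=\frac12$, and because $\mu\ge-\ell_m$,
\[
\frac{\varphi(-s_m/2)}{s_m/2}-\mu\le\kappa\Big(\frac{\varphi(-s_m)}{s_m}-\mu\Big)-(1-\kappa)\mu\le\kappa g_m+\ell_m .
\]
Together with~\eqref{eq:double}, this gives $g_{2m}\le e^{1/\log n}g_m+3\ell_n$ for $2m\le n$. Starting from $g_1\le K$ and iterating at most $\log_2n$ times, we get $g_m\le O(\log^2n)$ for every power of two $m\le n$.

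\smallskip\noindent\emph{4) Conclusion.}
For such an $m$, take $s=s_m$, and let $\mu,\varphi$ belong to $\rho=\rho_m^*$. Since $\rho^{1+s}\le v_m^s\rho\,\omega_m^s$, we have $\tr[\rho^{1+s}\tau_m^{-s}]\le v_m^{2s}\tr[\rho W_m^s]$. By~\eqref{eq:scale} with $\gamma=-1$, $\varphi(s)/s\le2(g_m+\mu)$. As $\mu\le\ell_m$,
\[
a_m(1+s)\le\ell_m+mR+\mu+\varphi(s)/s\le mR+4\ell_m+2g_m .
\]
Split the $n$ systems into $k=\lfloor n/m\rfloor$ blocks of size $m$ and fewer than $m$ blocks of size one. Insert the last bound into the upper half of Lemma~\ref{lem:block}. For the lower bound, $W_m^{\ox k}\ox W_1^{\ox(n-km)}$ satisfies~\eqref{eq:moments} with $\Gamma=nR-kg_m-Km$, so the test from that lemma applies. The two bounds give
\[
|\Dh{\ve}(\sA_n\|\sB_n)-nR|=O\Big(\frac nm\log^2n+m\log n\Big).
\]
Choose $m$ to be the largest power of two not exceeding $\sqrt{n\log n}$.
\end{proof}

\section{Discussion}\label{sec:disc}

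In the proof of the limit, each assumption has a separate role. Convexity, compactness and permutation invariance produce a likelihood ratio on one block. Stability of the polars makes its moment bounds multiply, which gives achievability. Stability of the sets supplies product pairs, which give the converse.

Theorem~\ref{thm:sqrt} does not fully settle the question of~\cite{FFF} on the second-order term. We do not know whether its logarithmic factors can be removed, or whether its constant can be bounded in terms of $\ve$, $C$ and $d$ alone.

\appendix

\section{Extreme error probabilities}\label{app}

We finish the proof of~\eqref{eq:H}, with $\Delta$, $\lambda$ and $t$ as in Section~\ref{sec:aep}. By $(*)$ and (F1), we have $|R|\le b$, $a_n(\frac32)\le bn$, and $\log\tr\sigma\le bn$ for $\sigma\in\sB_n$.

\paragraph{The case $t>n$.}
Here $\lambda>n$. For the lower bound, the test $T=I$ gives $\Delta\le2bn\le2bt$. For the upper bound, Lemma~\ref{lem:block} with one block and $s=\frac12$ gives $\Delta\le2bn+4\lambda\le4b\lambda$. This is the only place where $\hat f$ is needed.

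\paragraph{The case $t<1$.}
For the lower bound, \eqref{eq:balanced} was obtained with a single block. Using (F4) in place of Lemma~\ref{lem:block} removes the term $\ell_n$ and leaves $\Delta\le7bt$.

For the upper bound, note that $\ve\le\lambda=t^3/n^2\le\frac14$. Every pair $(\rho,\sigma)\in\sA_n\times\sB_n$ has an optimal test with $\tr[\rho T]=1-\ve$, since a test can be scaled down. Measuring $\{T,I-T\}$, and bounding the binary entropy of $\ve$ by $2\sqrt\ve$, gives
\[
\Dm(\rho\|\sigma)\ge(1-\ve)\Dh{\ve}(\rho\|\sigma)-2\sqrt\ve-\ve bn .
\]
Take the infimum over pairs and use $\Dm(\sA_n\|\sB_n)\le nR$ from~\eqref{eq:finite}. This yields $(1-\ve)\Delta\le2\sqrt\ve+2\ve bn\le(1+b)t$, so $\Delta\le2bt$.

\end{document}
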